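\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ub}{\overline{U}}
\newcommand{\Ut}{\widetilde{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Med}{Med}

\title{When the median of means beats the $U$-statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joly and Lugosi estimate the mean of a heavy-tailed kernel of order $m$ by cutting the sample into blocks and taking the median of the decoupled $U$-statistics of all $m$-tuples of blocks. We ask how much accuracy this costs, relative to the $U$-statistic, when the kernel is degenerate. For canonical kernels we find the limit law as the number of blocks grows. The efficiency always exceeds $2/\pi$, exceeds one for kernels of low rank, and is infinite exactly for product kernels. If the median is taken over all choices of blocks, the exponential bound is retained and the asymptotic variance is strictly smaller than that of the $U$-statistic, for every square-integrable canonical kernel of order $m\ge2$. The reason is that the median shrinks the kernel, and we compute the bias this causes near degeneracy. At intermediate orders of degeneracy the efficiency can be zero, and the rate depends on the parity of the order.
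\end{abstract}

\section{Introduction}

Degenerate $U$-statistics arise whenever a squared distance, such as a goodness-of-fit or two-sample discrepancy, is estimated at a point where it vanishes. Let $X_1,\ldots,X_n$ be independent with law $P$ on $\X$, and let $h:\X^m\to\R$, $m\ge2$, be a symmetric kernel with mean $m_h$ and variance $\sigma^2\in(0,\infty)$. Write
\[
U_n(h)=\binom nm^{-1}\sum_{i_1<\cdots<i_m}h(X_{i_1},\ldots,X_{i_m})~.
\]
Let $\pi_kh(x_1,\ldots,x_k)=(\delta_{x_1}-P)\times\cdots\times(\delta_{x_k}-P)\times P^{m-k}h$ be the Hoeffding projections, and let $q\ge1$ be the first index with $\pi_qh\neq0$. The kernel is then \emph{degenerate of order $q-1$}, and the error of $U_n(h)$ is of order $n^{-q/2}$. If $q=m$, the kernel $h_0=h-m_h$ is called \emph{canonical}. In that case \citep{RV80}
\begin{equation}\label{eq:RV}
n^{m/2}\big(U_n(h)-m_h\big)\Rightarrow I_m(h_0)~,
\end{equation}
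where $\Rightarrow$ denotes convergence in law and $I_m(h_0)$ is a multiple Wiener integral, with mean zero and variance $m!\,\sigma^2$.

To protect against heavy tails, \citet{JL16} split the indices into blocks $B_1,\ldots,B_V$. We take all blocks of the same size $b$, so that $n=Vb$. The \emph{decoupled $U$-statistic} $U_{B_1,\ldots,B_m}(h)$ is the average of $h(X_{k_1},\ldots,X_{k_m})$ over $k_1\in B_1,\ldots,k_m\in B_m$, and their estimator is
\[
\Ub=\Med\big\{U_{B_{i_1},\ldots,B_{i_m}}(h):1\le i_1<\cdots<i_m\le V\big\}~.
\]
They show that if $V=32m\lceil\log(1/\delta)\rceil\le n/2$, then
\begin{equation}\label{eq:JL}
\PP\Big\{|\Ub-m_h|>2^{m+1}\sigma\,(V/n)^{q/2}\Big\}\le2\delta~.
\end{equation}

The radius in \eqref{eq:JL} is the accuracy of a single tuple of blocks. It exceeds the typical error of $U_n(h)$ by a factor $V^{q/2}$. It also fails to separate $\Ub$ from the median of the $V$ within-block $U$-statistics, a variant that Joly and Lugosi set aside as wasteful. This raises the question studied here: \emph{at a degenerate kernel, how much accuracy does $\Ub$ actually give up in exchange for its robustness?}

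For the mean of a real variable, the median of means has efficiency $2/\pi$, and its permutation-invariant form has efficiency one \citep{Mi19,Mi24}. Here and below, \emph{efficiency} is the variance of the limit law of $U_n(h)$ divided by that of its competitor, under the same normalization. Since $U_n(h)$ is the best unbiased estimator, one might expect a similar answer for degenerate kernels. The simplest case already shows otherwise.

\medskip\noindent{\bf Example.}
Let $h(x,y)=xy$, and let the $X_i$ and $N$ be standard normal. Then $nU_n(h)\Rightarrow N^2-1$. As $V,b\to\infty$, the median of the within-block statistics is asymptotic to $(\Med(N^2)-1)V/n\approx-0.55\,V/n$, so it does lose the factor $V$. On the other hand, $\Ub$ is the median of the pairwise products of the block means. If these means have signs $s_1,\ldots,s_V$, the positive products outnumber the negative ones by $((\sum_is_i)^2-V)/2$, which is a fraction of order $1/V$ of all pairs. Moreover, the product of two normal variables has an unbounded density at zero. Theorem~\ref{thm:product} below gives
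\[
n\log V\cdot\Ub\Rightarrow\frac\pi2\,(N^2-1)~.
\]
Thus the robust estimator converges faster than the $U$-statistic.
\medskip

Our main result, Theorem~\ref{thm:main}, gives the limit law of $\Ub$ for every other square-integrable canonical kernel, provided $V$ does not grow too fast. It also treats the \emph{pooled} estimator
\[
\Ut=\Med\big\{U_{A_1,\ldots,A_m}(h):A_1,\ldots,A_m\subset\{1,\ldots,n\}\text{ disjoint, of size }b\big\}~,
\]
which satisfies \eqref{eq:JL} as well. We find that $\Ut-m_h$ is asymptotically the $U$-statistic of a new kernel whose norm is always strictly less than $\sigma$. As with Hodges' superefficient estimator \citep{LC53}, the gain is paid for at nearby distributions, and we compute the resulting bias in an example. For $1<q<m$ the picture is different: $\Ub$ can lose a factor $V^{(q-1)/2}$ if $q$ is odd, and the full factor $V^{q/2}$ if $q$ is even.

Two of our ideas come from the univariate theory. \citet{Mi19} explains the accuracy of a median of block estimates by their approximate normality, and \citet{Mi24} analyzes the median over all blocks through the Hoeffding decomposition; see \citet{MY26} for a multivariate version. These constructions go back to \citet{HL63}. The classical limit theory of $U$-quantiles \citep{Se84,Ma09} requires a nondegenerate indicator kernel, which is exactly what fails here. The conditional normality of a decoupled $U$-statistic is used for testing by \citet{KR24}. Deviation bounds for other robust versions of $U$-statistics are given by \citet{LCB19}, \citet{MW20} and \citet{HL26}. We know of no earlier limit law or efficiency computation for a median-of-means estimator at a degenerate kernel.

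Section~\ref{sec:can} contains the main theorem, and Section~\ref{sec:range} determines how many blocks may be used for kernels of finite rank. Product kernels, including the case of stable data, are treated in Section~\ref{sec:prod}, and the case $q<m$ in Section~\ref{sec:par}. Section~\ref{sec:norm} applies the results to the squared norm of a mean.

\section{The error of the median}

Unless stated otherwise, $h$ and $P$ are fixed and both $V$ and $b$ tend to infinity. We write $\Sym$ for the operator that averages a statistic over all permutations of the sample. It is a contraction on every $L^p$.

We first check that $\Ut$ satisfies \eqref{eq:JL}. The proof of \eqref{eq:JL} shows that one decoupled $U$-statistic exceeds $m_h$ by more than the stated radius with probability at most $1/4$. The proportion of tuples $(A_1,\ldots,A_m)$ for which this happens is $\Sym$ applied to a mean of $V/m$ independent indicators. By the convexity argument of \citet{Ho63}, it reaches $1/2$ with probability at most $e^{-V/(8m)}\le\delta$. The lower tail is identical.

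\paragraph{Signs.}
Put $W_b=b^{q/2}(U_{B_1,\ldots,B_m}(h)-m_h)$. This is a symmetric kernel whose $m$ arguments are blocks. For any such kernel $F$, let $U_V(F)$ be its $U$-statistic over the $V$ blocks. With $\sgn0=0$, define
\[
g_b=\sgn W_b~,\qquad \chi_x=\sgn W_b-\sgn(W_b-x)~,\qquad G(x)=U_V(g_b-\chi_x)~.
\]
The rescaled error $M=b^{q/2}(\Ub-m_h)$ satisfies $M\le x$ if $G(x)<0$, and $M\ge x$ if $G(x)>0$. Applying this on a finite grid gives the following principle, in the manner of \citet{Gh71}. If $u,v$ are positive deterministic sequences, $c>0$, and $T$ is bounded in probability, then
\begin{equation}\label{eq:invert}
\frac{G(yu)}{v}=T-cy+o_P(1)\ \text{ for every }y\in\R
\qquad\text{implies}\qquad \frac Mu=\frac Tc+o_P(1)~.
\end{equation}
The same holds for $\Ut$, with $\Sym G$ in place of $G$.

\paragraph{Gaussian blocks.}
We may assume that the $\sigma$-field of $\X$ is countably generated. Let $(\phi_k)$ be an orthonormal basis of the space $H$ of centered functions in $L^2(P)$, and set
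\[
S_j=\Big(b^{-1/2}\sum_{i\in B_j}\phi_k(X_i)\Big)_k~.
\]
Let $Z_1,Z_2,\ldots$ be independent sequences of independent standard normal variables. For $a\in H^{\otimes l}$ with coefficients $a_{k_1\ldots k_l}$, write $a[z_1,\ldots,z_l]=\sum a_{k_1\ldots k_l}z_{1k_1}\cdots z_{lk_l}$. Both $a\mapsto a[S_1,\ldots,S_l]$ and $a\mapsto a[Z_1,\ldots,Z_l]$ are isometries into $L^2$. The Hoeffding decomposition of $W_b$, and its Gaussian counterpart, are
\[
W_b=\sum_{|I|\ge q}b^{(q-|I|)/2}(\pi_{|I|}h)[S_I]~,\qquad W=\sum_{|I|=q}(\pi_qh)[Z_I]~,
\]
where $I$ ranges over subsets of $\{1,\ldots,m\}$.

By the central limit theorem and Skorokhod's representation, we may couple block $j$ with $Z_j$, in an i.i.d.\ way over $j$, so that each coordinate of $S_j-Z_j$ tends to zero in probability. The convergence also holds in $L^2$, since the second moments agree. Approximating by finite tensors gives $\|W_b-W\|_2\to0$.

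Given $Z_1,\ldots,Z_{m-1}$, the variable $W$ is normal. Let $\nu$ be its conditional mean and $R$ its conditional standard deviation. By \eqref{eq:CW} in the Appendix, $R>0$ almost surely. Hence $W$ has the density
\begin{equation}\label{eq:dens}
f(x)=\E\big[R^{-1}\varphi\big((x-\nu)/R\big)\big]~,
\end{equation}
where $\varphi$ is the standard normal density. The function $f$ is bounded away from zero on compact sets. It is bounded and continuous if $\E R^{-1}<\infty$. We put
\[
g=\sgn W~,\qquad\rho=2f(0)~,\qquad\kappa_b=\sup_x|\PP\{W_b\le x\}-\PP\{W\le x\}|~.
\]
Since $W$ has no atoms, $\kappa_b\to0$ and $\|g_b-g\|_2\to0$.

\subsection{Canonical kernels with finite variance}\label{sec:can}

Let $q=m$. Then $W=h_0[Z_1,\ldots,Z_m]$, $\nu=0$, $\E R^2=\sigma^2$ and $\rho=\sqrt{2/\pi}\,\E R^{-1}$. The key point is that $g$ is odd in each argument separately, so that \emph{the sign of $W$ is itself a canonical kernel}. Define
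\[
J=\sigma\,\E R^{-1}~.
\]
For $m\ge2$ the variable $R$ is unbounded, hence not constant, and Jensen's inequality gives $J>1$. We call $h_0$ a \emph{product} if $h_0(x_1,\ldots,x_m)=\lambda\phi(x_1)\cdots\phi(x_m)$. Lemma~\ref{lem:neg} shows that $J=\infty$ if and only if $h_0$ is a product.

Let $R_b^2$ be the conditional variance of $W_b$ given the first $m-1$ blocks, and let $d_b$ be the Kolmogorov distance between the corresponding conditional law and $N(0,R_b^2)$. Set
\[
\Delta_b=\kappa_b+\E d_b~.
\]

\begin{theorem}\label{thm:main}
Let $h_0$ be canonical, square-integrable and not a product. Assume that $V^{m/2}\Delta_b\to0$.
\begin{enumerate}
\item[(a)] We have $n^{m/2}(\Ub-m_h)\Rightarrow I_m(g)/\rho$. The efficiency of $\Ub$ is $\frac2\pi J^2>\frac2\pi$.
\item[(b)] Define the canonical kernel $h^*$ by $\langle h^*,a\rangle=\rho^{-1}\E\big[g\cdot a[Z_1,\ldots,Z_m]\big]$ for $a\in H^{\otimes m}$. Then
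\[
\Ut-m_h=U_n(h^*)+o_P(n^{-m/2})\qquad\text{and}\qquad\|h^*\|_2\le\sigma/J~.
\]
In particular, the efficiency of $\Ut$ is at least $J^2>1$.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:Delta}, finite variance alone gives $\Delta_b\to0$, so the assumption holds whenever $V$ grows slowly enough. If $\E|h|^3<\infty$, it holds for $V=o(n^{1/(4m+1)})$. The proof also shows that (b) remains true if one pools only the values obtained from $L$ independent random partitions, for any $L\to\infty$. There is therefore no need to enumerate all blocks.

\begin{cor}\label{cor:rank}
If $h_0\in H_0^{\otimes m}$ for a subspace $H_0\subset H$ of dimension $r\ge2$, then
\[
J^2\ge c_r^{\,m-1}~,\qquad\text{where }\ c_r=\frac r2\bigg(\frac{\Gamma((r-1)/2)}{\Gamma(r/2)}\bigg)^2>1~.
\]
For each $m$, the infimum of $J$ over all $P$ and all canonical kernels is $1$.
\end{cor}

\begin{proof}
Take $Z_j\in\R^r$ and write $R=|Z_1|\cdots|Z_{m-1}|R'$, where $R'$ depends only on the directions. Then $\E R'^2=\sigma^2r^{1-m}$, so $\E(1/R')\ge r^{(m-1)/2}/\sigma$. It remains to note that $c_r=r(\E|Z_1|^{-1})^2$.

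For the last claim take $h_0=r^{-1/2}\sum_{k\le r}\phi_k^{\otimes m}$. Then $R^2$ is an average of $r$ i.i.d.\ variables of mean one. As a function of $r\ge2$, $R^{-1}$ is an integrable, nonnegative reverse submartingale, so it tends to $1$ in $L^1$.
\end{proof}

For a fixed rank $r$, the efficiency thus grows at least exponentially in $m$. For $m=2$ and $r=2,3,4$, the efficiency of $\Ub$ is at least $2$, $12/\pi^2$ and $1$, with equality when the $r$ eigenvalues have the same modulus. For $m=2$ the kernel $h^*$ is also explicit: the eigenvalues are reduced by fractions that add up to exactly one.

\begin{cor}\label{cor:two}
In Theorem~\ref{thm:main}, let $m=2$ and $h_0=\sum_k\lambda_k\phi_k\otimes\phi_k$. Write $R^2=\sum_k\lambda_k^2N_k^2$ with independent standard normal $N_k$. Then
\[
h^*=\sum_k(1-w_k)\lambda_k\,\phi_k\otimes\phi_k~,\qquad
w_k=\frac{\E[\lambda_k^2N_k^2R^{-3}]}{\E R^{-1}}\ge0~,\qquad\sum_kw_k=1~.
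\]
The limit law of $n(\Ut-m_h)$ is smaller than that of $n(U_n(h)-m_h)$ in the convex order.
\end{cor}

\begin{proof}
Let $Z_1=(N_k)_k$. Conditioning on $Z_1$ gives $\E[gZ_{1k}Z_{2l}]=\sqrt{2/\pi}\,\lambda_l\E[N_kN_l/R]$, which vanishes for $k\ne l$. Gaussian integration by parts gives $\E[N_k^2/R]=\E R^{-1}-\E[\lambda_k^2N_k^2R^{-3}]$. This proves the formula.

The two limits are $\sum_k(1-w_k)\lambda_k(N_k^2-1)$ and $\sum_k\lambda_k(N_k^2-1)$. Multiplying independent centered summands by numbers in $[0,1]$ decreases their sum in the convex order.
\end{proof}

To prove Theorem~\ref{thm:main}, let $\E_j$ integrate out block $j$ together with $Z_j$. The operator $Q=(I-\E_1)\cdots(I-\E_m)$ is the orthogonal projection onto canonical kernels of blocks. For symmetric $F$,
\begin{equation}\label{eq:Q}
F-QF=\sum_{j=1}^m(I-\E_1)\cdots(I-\E_{j-1})\E_jF~,\qquad
\|U_V(QF)\|_2^2\le\binom Vm^{-1}\|F\|_2^2~.
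\end{equation}
We need a law of large numbers for windows of width $V^{-m/2}$. The usual bound $\Var U_V(F)\le(m/V)\|F\|_2^2$ is too weak at this scale.

\begin{lemma}\label{lem:local}
Suppose that $\E R^{-1}<\infty$, $x\to0$, $V^m|x|\to\infty$, and
\begin{equation}\label{eq:cond}
\big\|x^{-1}\E_m\chi_x-\sqrt{2/\pi}\,R^{-1}\big\|_1\to0~.
\end{equation}
Then $\|G(0)-G(x)-\rho x\|_1=o(|x|)$.
\end{lemma}

\begin{proof}
We have $G(0)-G(x)=U_V(Q\chi_x)+U_V(\chi_x-Q\chi_x)$. Since $\chi_x/x\ge0$ and $|\chi_x|\le2$, condition \eqref{eq:cond} gives $\|\chi_x\|_2^2=O(|x|)$. Hence $\|U_V(Q\chi_x)\|_2^2=O(V^{-m}|x|)=o(x^2)$.

By symmetry, the analogue of \eqref{eq:cond} holds for each $\E_j$. By \eqref{eq:Q}, there is therefore a fixed symmetric integrable kernel $\Psi(Z_1,\ldots,Z_m)$ of mean $\rho$ such that $\|x^{-1}(\chi_x-Q\chi_x)-\Psi\|_1\to0$. Finally, $U_V$ is a contraction on $L^1$, and $U_V(\Psi)\to\rho$ in $L^1$.
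\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that, for every $y\in\R$,
\begin{equation}\label{eq:exp}
\big\|V^{m/2}G(yV^{-m/2})-V^{m/2}U_V(Qg_b)+\rho y\big\|_1\to0~.
\end{equation}
A centered normal law is symmetric, so $|\E_mg_b|\le2d_b$. By \eqref{eq:Q}, $\|g_b-Qg_b\|_1\le2^{m+1}\Delta_b$. This proves \eqref{eq:exp} for $y=0$.

For $y\neq0$ it suffices to verify \eqref{eq:cond} with $x=yV^{-m/2}$. On $\{R_b>0\}$,
\[
\Big|\E_m\chi_x-2\int_0^{x/R_b}\varphi\Big|\le4d_b~.
\]
The variables $R_b$ and $R$ are the norms of $h_0[S_1,\ldots,S_{m-1},\cdot\,]$ and $h_0[Z_1,\ldots,Z_{m-1},\cdot\,]$. Approximation by finite tensors therefore gives $\|R_b-R\|_2\to0$. As $\E d_b=o(|x|)$, the difference in \eqref{eq:cond} tends to zero in probability. In addition, $|\E\chi_x-2\int_0^xf|\le4\kappa_b$, so $x^{-1}\E\chi_x\to\rho$. Both terms in \eqref{eq:cond} are nonnegative, the second has a fixed integrable law, and their means have the same limit. Scheff\'e's lemma yields \eqref{eq:cond}, and \eqref{eq:exp} follows.

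(a) Since $Qg=g$ and $\|g_b-g\|_2\to0$, inequality \eqref{eq:Q} gives $V^{m/2}U_V(Qg_b)=V^{m/2}U_V(g)+o_P(1)$. By \eqref{eq:RV}, applied to the sample $Z_1,\ldots,Z_V$, this converges in law to $I_m(g)$, whose variance is $m!$. Now apply \eqref{eq:invert}. The efficiency is $\sigma^2\rho^2=2J^2/\pi$.

(b) The expression in \eqref{eq:exp} depends on the sample only, so \eqref{eq:exp} remains true after applying $\Sym$. It remains to study $\Sym U_V(Qg_b)=\Sym Qg_b$.

Let $F$ be a square-integrable function of the first $m$ blocks. Let $F=\sum_DF_D$ be its Hoeffding decomposition with respect to the $mb$ individual observations, and put $F^{(k)}=\sum_{|D|=k}F_D$. If $|D|=k$, then $\Sym F_D$ is an average of $\binom nk$ orthogonal variables, each of norm at most $\|F_D\|_2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sym}
\|\Sym F^{(k)}\|_2^2\le\binom{mb}k\binom nk^{-1}\|F^{(k)}\|_2^2\le\Big(\frac mV\Big)^k\|F^{(k)}\|_2^2~.
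\end{equation}
The variables $\Sym F^{(k)}$ are orthogonal for different $k$.

For $F=Qg_b$, only sets $D$ that meet all $m$ blocks occur. By \eqref{eq:sym}, the terms with $k>m$ contribute at most $(m/V)^{m+1}$ to the squared norm. The kernel $g_b$ is invariant under permutations within each block, so $F^{(m)}=\gamma_b[S_1,\ldots,S_m]$, where $\langle\gamma_b,a\rangle=\E[g_b\cdot a[S_1,\ldots,S_m]]$. Thus $\Sym F^{(m)}=b^{m/2}U_n(\gamma_b)$. Lemma~\ref{lem:proj} gives $\|\gamma_b-\rho h^*\|_2\to0$, and therefore
\[
V^{m/2}\Sym Qg_b=\rho\,n^{m/2}U_n(h^*)+o_P(1)~.
\]
The expansion of $\Ut$ follows from \eqref{eq:invert}. If only $L$ random partitions are pooled, the average of $U_V(Qg_b)$ over them differs from $\Sym Qg_b$ by $O((LV^m)^{-1/2})$ in $L^2$, so the conclusion is the same.

Finally, $a[Z_1,\ldots,Z_m]$ is conditionally a centered normal variable for every $a$. Hence
\[
\rho\,\langle h^*,a\rangle\le\E\big|a[Z_1,\ldots,Z_m]\big|\le\sqrt{2/\pi}\,\|a\|_2~,
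\]
which gives $\|h^*\|_2\le1/\E R^{-1}=\sigma/J$.
\end{proof}

For $m=2$ the same decomposition improves \eqref{eq:JL} at finite sample sizes. If $V\Delta_b\le1$, a single choice of $V$ serves all confidence levels up to $1-e^{-cV}$.

\begin{prop}\label{prop:finite}
There is an absolute constant $C$ with the following property. If $m=q=2$, $t\ge1$ and $t/V+\Delta_b\le1/C$, then
\[
\PP\Big\{|\Ub-m_h|>C\sigma\,\frac{t+V\Delta_b}{n}\Big\}\le Ce^{-t}~.
\]
\end{prop}

\begin{proof}
Put $\eta=t/V+\Delta_b$, and let $\psi_i$ be the function $\E_2g_b$ evaluated at block $i$. Then
\[
G(0)=U_V(Qg_b)+\frac2V\sum_{i\le V}\psi_i-\E\psi_1~,\qquad|\psi_i|\le1~,\qquad\E|\psi_i|\le2\Delta_b~.
\]
By \eqref{eq:AG} and Chernoff's bound, $|G(0)|\le C_1\eta$ outside an event of probability $C_1e^{-t}$.

For $0<x\le\sigma$, the bound $\PP\{R\le2\sigma\}\ge3/4$ gives $\PP\{0<W<x\}\ge x/(8\sigma)$. Hence $\E\chi_x\ge x/(4\sigma)-4\Delta_b$. Chernoff's bound extends to $U$-statistics by convexity \citep{Ho63}, and gives $U_V(\chi_x)\ge\frac12\E\chi_x-C_2t/V$ outside an event of probability $e^{-t}$. Off these two events, $G(x)<0$ for $x=C_3\sigma\eta$ with $C_3$ large, so $\Ub-m_h\le x/b$. The other tail is symmetric.
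\end{proof}

\subsection{How many blocks may be used}\label{sec:range}

The ordinary median of means keeps its efficiency up to $V=o(\sqrt n)$, because skewness displaces the median of a standardized block sum by order $b^{-1/2}$. In Theorem~\ref{thm:main} the displacement must be $o(V^{-m/2})$, which suggests a range that shrinks with $m$. For regular kernels of finite rank this does not happen, because the asymmetries of the $m$ blocks multiply.

\begin{theorem}\label{thm:range}
Let $h_0\in H_0^{\otimes m}$, where $H_0$ is spanned by $\phi_1,\ldots,\phi_r$, and suppose that $h_0$ is not a product. Assume that $(\phi_1(X_1),\ldots,\phi_r(X_1))$ has a bounded density and a finite moment of order $r+1$. Put
\[
\psi(z)=\frac16\sum_{i,j,k\le r}P(\phi_i\phi_j\phi_k)\,(z_iz_jz_k-3\delta_{ij}z_k)~,\qquad
\beta=\E\big[g\,\psi(Z_1)\cdots\psi(Z_m)\big]~.
\]
If $V/\sqrt n\to0$, the conclusions of Theorem~\ref{thm:main} hold. If $V/\sqrt n\to\infty$, then $(n/V)^m(\Ub-m_h)$ and $(n/V)^m(\Ut-m_h)$ converge in probability to $\beta/\rho$.
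\end{theorem}

The threshold $\sqrt n$ is sharp for every $m$. Indeed, for $h_0=\phi_1^{\otimes m}+\eta\phi_2^{\otimes m}$ and $\eta\to0$, the constant $\beta$ tends to $(-\sqrt{2/\pi}\,P\phi_1^3/6)^m$, which need not vanish. Beyond the threshold, the rate $(V/n)^m$ is the square of the rate in \eqref{eq:JL}.

We isolate the argument as a lemma, for later use.

\begin{lemma}\label{lem:pert}
Let $a$ be a symmetric tensor of order $m$ on $\R^r$ that is not a product, and let $\psi$ be an odd polynomial. Let $V\to\infty$ and $0<\eps\to0$. Let $S_1,\ldots,S_V$ be any i.i.d.\ vectors whose density satisfies, uniformly in $z$,
\begin{equation}\label{eq:pert}
p(z)=\varphi_r(z)\big(1+\eps\psi(z)\big)+o(\eps)(1+|z|)^{-r-1}~,
\end{equation}
where $\varphi_r$ is the standard normal density on $\R^r$. Define $G$, $\rho$ and $\beta$ as above, from $W_b=a[S_1,\ldots,S_m]$ and $W=a[Z_1,\ldots,Z_m]$. If $V\eps^2\to0$, then \eqref{eq:exp} holds. If $V\eps^2\to\infty$, then $\eps^{-m}G(y\eps^m)\to\beta-\rho y$ in $L^1$ for every $y$.
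\end{lemma}

\begin{proof}
We first check \eqref{eq:cond} for an arbitrary sequence $x\to0$. Couple $S_j$ and $Z_j$ so that they agree with probability tending to one. Integrating \eqref{eq:pert} over hyperplanes shows that the density of $\langle u,S_m\rangle$ converges to $\varphi$, uniformly in the argument and in the unit vector $u$. Hence the difference in \eqref{eq:cond} tends to zero in probability, and
\[
0\le x^{-1}\E_m\chi_x\le C\,\big|a[S_1,\ldots,S_{m-1},\cdot\,]\big|^{-1}~.
\]
By Lemma~\ref{lem:neg}, $\E R^{-s}<\infty$ for some $s\in(1,2)$. We have $p(z)\le C(1+|z|)^{-r-1}$ and $r\ge2$. Polar coordinates in each of the $m-1$ arguments then bound the $s$-th moment of the right-hand side by $C'\E R^{-s}$. Uniform integrability gives \eqref{eq:cond}.

Next consider $G(0)=\sum_{k=0}^m\binom mkU_V(\pi_kg_b)$, where $\pi_k$ now refers to the law of $S_1$. As $g_b$ is odd in each argument, integrating an argument against $p(z)$ is the same as integrating it against $(p(z)-p(-z))/2$. The latter function is $\eps\psi\varphi_r+o(\eps)$ in $L^1(\R^r)$. Consequently $\E g_b=\eps^m(\beta+o(1))$ and $\|\pi_kg_b\|_\infty=O(\eps^{m-k})$. Since $\pi_mg_b=Qg_b$,
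\[
\big\|G(0)-U_V(Qg_b)-\beta\eps^m\big\|_2=o(\eps^m)+O\Big(\sum_{k=1}^{m-1}\eps^{m-k}V^{-k/2}\Big)~.
\]
Recall that $\|U_V(Qg_b)\|_2=O(V^{-m/2})$. The two claims now follow from Lemma~\ref{lem:local}, with $x=yV^{-m/2}$ and $x=y\eps^m$ respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
By the local Edgeworth expansion recalled in the Appendix, the first $r$ coordinates of $S_j$ satisfy \eqref{eq:pert} with $\eps=b^{-1/2}$. Then $V\eps^2=V^2/n$. In the first regime we obtain \eqref{eq:exp}, which is the only consequence of the assumption on $\Delta_b$ used in Theorem~\ref{thm:main}. In the second, apply \eqref{eq:invert} to $G$ and to $\Sym G$.
\end{proof}

\subsection{Product kernels and stable laws}\label{sec:prod}

After replacing $X_i$ by $\phi(X_i)$ and rescaling, a product kernel becomes $h(x)=x_1\cdots x_m$. In this section the variance may be infinite and $b$ may stay bounded. Let $\mathrm{He}_m$ be the monic Hermite polynomial, and let $\iota_m$ be the density of the sum of $m$ independent uniform variables on $[0,1]$.

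\begin{theorem}\label{thm:product}
Let $h(x)=x_1\cdots x_m$ and $\E X_1=0$. Let $\tau_b$ be the Kolmogorov distance between the law of $b^{-1/\alpha}(X_1+\cdots+X_b)$ and a fixed symmetric $\alpha$-stable law with density $p$, where $1<\alpha\le2$. If $V\to\infty$ and $V\tau_b\to0$, then
\[
b^{m(1-1/\alpha)}\,V^{m/2}(\log V)^{m-1}\;\Ub\ \Rightarrow\ \frac{\mathrm{He}_m(N)}{(2p(0))^m\,\iota_m(m/2)}~,
\]
and $b^{m(1-1/\alpha)}V^{m/2}\,\Ut\to0$ in probability.
\end{theorem}

If the variance is finite, take $\alpha=2$. Then $\tau_b\to0$ for the appropriate normal law, and both estimators have infinite efficiency when $V$ grows slowly.

For symmetric stable data $\tau_b=0$, so every $V\le n$ is allowed. With $m=2$ this is the example used by \citet{JL16} to illustrate the rate $(V/n)^{2-2/\alpha}$ of a single pair of blocks. The median improves on that rate by a factor $V\log V$. For $V=n$ its error is of order $1/(n\log n)$, although the variance is infinite.

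\begin{proof}
Let $\xi_1,\ldots,\xi_V$ be the block sums divided by $b^{1/\alpha}$, and define $G$ from $W_b=\xi_1\cdots\xi_m$. Suppose first that the $\xi_i$ have density $p$. Their signs are independent and symmetric, so $V^{m/2}G(0)\Rightarrow\mathrm{He}_m(N)$ by \eqref{eq:RV}. Put $\ell=\log V$ and $x=yV^{-m/2}\ell^{1-m}$ with $y>0$. By \eqref{eq:invert} and symmetry, it suffices to show that
\begin{equation}\label{eq:prodlln}
\frac{U_V(\chi_x)}{x\ell^{m-1}}\to(2p(0))^m\iota_m(m/2)\quad\text{in probability.}
\end{equation}

For $a>1/2$, let $\chi^a=\chi_x\mathbf 1\{\min_{j\le m}|\xi_j|>V^{-a}\}$ and
\[
K=\E\big[|\xi_1|^{-1}\mathbf 1\{|\xi_1|>V^{-a}\}\big]\sim2p(0)a\ell~.
\]
The variable $\log(1/|\xi_1|)$ has density $2p(e^{-t})e^{-t}$. Consider the probability density $\theta(t)=2K^{-1}p(e^{-t})\mathbf 1\{t<a\ell\}$. By the symmetry of the signs,
\[
\E\chi^a=\PP\Big\{|\xi_1\cdots\xi_m|<x,\ \min_j|\xi_j|>V^{-a}\Big\}
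=K^mx\int_0^\infty e^{-u}\,\theta^{*m}\big(\log(1/x)+u\big)\,du~.
\]
The densities $t\mapsto\ell\theta(\ell t)$ are uniformly bounded and converge almost everywhere to the uniform density on $[0,a]$. They therefore converge in $L^1$ and $L^2$, and their $m$-fold convolutions converge uniformly. Since $\log(1/x)/\ell\to m/2$,
\begin{equation}\label{eq:mean}
\frac{\E\chi^a}{x\ell^{m-1}}\to(2p(0))^ma^{m-1}\iota_m\Big(\frac m{2a}\Big)~.
\end{equation}

Now $\chi^a\le2x\prod_j|\xi_j|^{-1}\mathbf 1\{|\xi_j|>V^{-a}\}$, so $\E[\chi^a\mid\xi_1,\ldots,\xi_k]\le2xV^{ak}K^{m-k}$. For $a<1$, inequality \eqref{eq:var} gives
\[
\Var U_V(\chi^a)\le C\,\E\chi^a\sum_{k=1}^mxV^{-(1-a)k}\ell^{m-k}=o\big((\E\chi^a)^2\big)~.
\]
For $a'>1$, all $V$ variables $|\xi_i|$ exceed $V^{-a'}$ with probability tending to one, and then $U_V(\chi_x)=U_V(\chi^{a'})$. The difference $U_V(\chi^{a'})-U_V(\chi^a)$ is nonnegative. By \eqref{eq:mean}, its mean is an arbitrarily small multiple of $x\ell^{m-1}$ when $a$ and $a'$ are close to $1$. This proves \eqref{eq:prodlln}.

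In the general case, let $F$ be the distribution function of $p$. Generate $\xi_i$ from a uniform variable $u_i$ by its quantile function, and put $\xi_i'=F^{-1}(u_i)$. Then $|F(\xi_i)-u_i|\le\tau_b$. Since $V\tau_b\to0$, this error is negligible, in probability, relative to the least distance from $u_1,\ldots,u_V$ to $\{0,1/2,1\}$. The function $|F^{-1}|$ is regularly varying at these three points, and is continuous and positive elsewhere. Hence $\max_i|\xi_i/\xi_i'-1|\to0$ in probability. Passing from $\xi'$ to $\xi$ thus multiplies every order statistic of the products by $1+o_P(1)$, and the first claim follows.

For the second claim, $|\E\sgn\xi_1|\le2\tau_b=o(1/V)$, so the Hoeffding decomposition shows that $V^{m/2}G(0)$ is bounded in $L^2$. By \eqref{eq:prodlln}, monotonicity in $x$ and the coupling, the nonnegative variable $Y=V^{m/2}(G(0)-G(yV^{-m/2}))$ tends to infinity in probability for each $y>0$. So does $\Sym Y$, because $\Sym Y\ge c\Sym\mathbf 1\{Y\ge c\}$ for every $c>0$. Hence $\Sym G(yV^{-m/2})<0$ with probability tending to one. Negative $y$ are treated in the same way.
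\end{proof}

\subsection{Lower orders of degeneracy}\label{sec:par}

If $q<m$, reversing one $Z_j$ no longer reverses $W$. Reversing all of them does so when $q$ is odd. This weaker symmetry gains only a factor $\sqrt V$ over \eqref{eq:JL}, and for even $q$ there may be no gain at all.

\begin{theorem}\label{thm:parity}
Let $1\le q<m$ and $\sigma^2<\infty$.
\begin{enumerate}
\item[(a)] Both $(n/V)^{q/2}(\Ub-m_h)$ and $(n/V)^{q/2}(\Ut-m_h)$ converge in probability to the median of $W$. For every even $q<m$, there are $h$ and $P$ for which this median is not zero.
\item[(b)] Let $q$ be odd and $\sqrt V\kappa_b\to0$. Then $\sqrt V(n/V)^{q/2}(\Ub-m_h)$ is bounded in probability. If $\E R^{-1}<\infty$, it converges in law to $N(0,m^2\zeta/\rho^2)$, where $\zeta=\Var\E[g\mid Z_1]$. For every odd $q<m$, there are $h$ and $P$ with $\kappa_b=0$, $\E R^{-1}<\infty$ and $\zeta>0$.
\item[(c)] If $q=1$ and $\sqrt V\kappa_b\to0$, then $\Ub$ has efficiency $1/(m\arcsin(1/m))$ and $\Ut$ has efficiency one.
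\end{enumerate}
\end{theorem}

Part (c) is the familiar behavior of Hodges--Lehmann estimators, and we include it for completeness. Together with Theorems~\ref{thm:main} and~\ref{thm:product}, it shows that for $m=2$ and slowly growing $V$, the efficiency of $\Ut$ is at least one for every square-integrable kernel.

\begin{proof}
Let $F$ be the distribution function of $W$. For all $x$,
\[
|\E G(x)-(1-2F(x))|\le2\kappa_b~,\qquad\Var\Sym G(x)\le\Var G(x)\le m/V~.
\]
Since $F$ is strictly increasing, the convergence in (a) follows. If $q$ is odd, then $F(0)=1/2$. As $f$ is bounded below near zero, Chebyshev's inequality at $x=y/\sqrt V$ gives the boundedness in (b).

Suppose also that $\E R^{-1}<\infty$. At $x=y/\sqrt V$ we then have $\E\chi_x=\rho x+o(V^{-1/2})$ and $\Var U_V(\chi_x)=O(V^{-3/2})$. Moreover $\sqrt V\,U_V(g_b-g)\to0$ in $L^2$, and $\sqrt V\,U_V(g)\Rightarrow N(0,m^2\zeta)$ by Hoeffding's central limit theorem. The limit in (b) follows from \eqref{eq:invert}.

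For (c), $W$ is normal with variance $m\|\pi_1h\|_2^2$, $R$ is constant, and $\zeta=\frac2\pi\arcsin(1/m)$. This gives the efficiency of $\Ub$. Inequality \eqref{eq:sym} with $F=g_b$, and Lemma~\ref{lem:proj} applied to the conditional expectation of $g_b$ given the first block, yield
\[
\sqrt V\Sym G(0)=\frac m{\sqrt n}\sum_{i\le n}\gamma(X_i)+o_P(1)~,\qquad
\gamma=\sum_k\E[gZ_{1k}]\phi_k=\rho\,\pi_1h~.
\]
By \eqref{eq:invert}, $\Ut$ has the same linear term as $U_n(h)$.

It remains to construct the examples. Let $P$ be standard normal on $\R^r$, and let
\[
h(x_1,\ldots,x_m)=\sum_{k\le r}e_q(x_{1k},\ldots,x_{mk})~,
\]
where $e_q$ is the elementary symmetric polynomial. Then $\kappa_b=0$, and $W$ is a sum of $r$ independent copies of $Y=e_q(N_1,\ldots,N_m)$. The variable $Y$ has a density and moments of all orders.

Let $q$ be even. Every monomial in $Y^{q+1}$ has nonnegative mean, and since $m>q$, one of them is $(N_1\cdots N_{q+1})^q$. Thus $\E Y^{q+1}>0$, and $Y$ has a first nonzero odd cumulant, of order $2j+1\ge3$, say. Consider the Edgeworth expansion of $\PP\{W\le0\}$ as $r\to\infty$. Terms containing only even cumulants carry a Hermite polynomial of odd degree, and vanish at zero. The first surviving term is a nonzero multiple of $\mathrm{He}_{2j}(0)\,r^{1/2-j}$. Hence $\E\sgn W\ne0$ for all large $r$.

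Let $q\ge3$ be odd; the case $q=1$ was settled above. Put $Y_k'=e_{q-1}(Z_{1k},\ldots,Z_{m-1,k})$. Then $R^2=\sum_kY_k'^2$, so $R^{-1}\le\prod_k|Y_k'|^{-1/r}$, which is integrable for large $r$ by \eqref{eq:CW}. The function $z\mapsto\E[g\mid Z_m=z]$ is continuous. Along $z=(t,\ldots,t)$, as $t\to\infty$, it tends to $\E\sgn\sum_kY_k'$. This is nonzero for large $r$, by the even case applied to $(q-1,m-1)$. Since $\E g=0$, we conclude that $\zeta>0$.
\end{proof}

\section{Estimating the squared norm of a mean}\label{sec:norm}

Let the $X_i$ take values in a separable Hilbert space, with mean $\mu$, covariance $\Sigma$ and $\E|X_1|^2<\infty$. For $h(x,y)=\langle x,y\rangle$ we have $m_h=|\mu|^2$. At $\mu=0$ the kernel is canonical, and its eigenvalues $\lambda_k$ are those of $\Sigma$. For example, if $\Sigma$ is the identity on $\R^d$, $d\ge2$, then Corollary~\ref{cor:two} reads
\[
\Ut=\Big(1-\frac1d\Big)U_n(h)+o_P(1/n)~.
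\]
The next result shows that the median shrinks a weak signal by the same factors as it shrinks the noise. The effect is present even for normal data.

\begin{cor}\label{cor:bias}
Let $X_i\sim N(\mu,\Sigma)$ on $\R^d$, $d\ge2$, where $\Sigma=\mathrm{diag}(\lambda_1,\ldots,\lambda_d)$ is positive definite. Let $\mu=\mu_n$ be a positive multiple of a fixed unit vector $v$, with $n|\mu|^2\to\infty$ and $n|\mu|^2/V\to0$. Then, with the weights $w_k$ of Corollary~\ref{cor:two}, in probability,
\[
\frac{U_n(h)}{|\mu|^2}\to1~,\qquad
\frac{\Ub}{|\mu|^2}\to1-\sum_kw_kv_k^2~,\qquad
\frac{\Ut}{|\mu|^2}\to1-\sum_kw_kv_k^2~.
\]
If $\Sigma$ is the identity, the last two limits equal $1-1/d$.
\end{cor}

\begin{proof}
The variance of $U_n(h)$ is $O(|\mu|^2/n+n^{-2})=o(|\mu|^4)$, which gives the first limit. Put $\eps=\sqrt b\,|\mu|$, so that $\eps\to0$ and $V\eps^2\to\infty$. The vectors $S_j=(b\Sigma)^{-1/2}\sum_{i\in B_j}X_i$ have law $N(\eps\Sigma^{-1/2}v,I)$, and $b\,U_{B_1,B_2}(h)=\sum_k\lambda_kS_{1k}S_{2k}$. Condition \eqref{eq:pert} holds with $\psi(z)=\langle\Sigma^{-1/2}v,z\rangle$. The computation in Corollary~\ref{cor:two} gives $\beta/\rho=\sum_k(1-w_k)v_k^2$. Now apply Lemma~\ref{lem:pert} and \eqref{eq:invert}, to $G$ and to $\Sym G$.
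\end{proof}

The comparison in Theorem~\ref{thm:main} is therefore pointwise in $P$, and cannot be made uniform. Throughout the range $1/n\ll|\mu|^2\ll V/n$, the relative error of the $U$-statistic vanishes, while both medians miss a fixed fraction of the signal. This range widens as the confidence level in \eqref{eq:JL} is raised.

\section{Appendix}

\subsection{Classical tools}

For a symmetric kernel $F$ of order $m$ in i.i.d.\ variables $Y_1,\ldots,Y_V$, the variance formula of \citet{Ho48} implies
\begin{equation}\label{eq:var}
\Var U_V(F)\le\frac mV\Var F~,\qquad
\Var U_V(F)\le C_m\sum_{k=1}^mV^{-k}\big\|\E[F\mid Y_1,\ldots,Y_k]\big\|_2^2~.
\end{equation}
If $F$ is integrable, then $U_V(F)\to\E F$ in $L^1$; see \citet{PG99}. If $F$ is bounded and canonical of order two, then, for an absolute constant $C$ and all $t\ge1$ \citep{AG93},
\begin{equation}\label{eq:AG}
\PP\{|U_V(F)|>C\|F\|_\infty t/V\}\le Ce^{-t}~.
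\end{equation}

Let $Y\neq0$ be a polynomial of degree at most $d\ge1$ in independent normal variables, or an $L^2$ limit of such polynomials. Then \citep{CW01}
\begin{equation}\label{eq:CW}
\PP\{|Y|\le\eta\|Y\|_2\}\le Cd\,\eta^{1/d}~,\qquad\eta>0~.
\end{equation}
In particular, $\E|Y|^{-s}<\infty$ for $0<s<1/d$.

We use two Edgeworth expansions for a standardized sum of $b$ i.i.d.\ terms with a finite moment of integer order $s\ge3$. If the terms are vectors with a bounded density, the density of the sum differs from its expansion to order $b^{-(s-2)/2}$ by $o(b^{-(s-2)/2})(1+|z|)^{-s}$, uniformly in $z$ \citep[Theorem 19.2]{BR76}. If they are real and have a density, the distribution function differs from its expansion by $o(b^{-(s-2)/2})$ \citep[Section XVI.4]{Fe71}.

\subsection{The density at zero}

\begin{lemma}\label{lem:neg}
Let $a\in H^{\otimes m}$ be symmetric and nonzero, $m\ge2$, and let $R=|a[Z_1,\ldots,Z_{m-1},\cdot\,]|$. If $a$ is a product, then $\E R^{-1}=\infty$. Otherwise $\E R^{-s}<\infty$ for some $s>1$.
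\end{lemma}

\begin{proof}
For a product, $R$ is a multiple of $|N_1\cdots N_{m-1}|$, which gives the first claim. For the second, write $a_z=a[z,\cdot,\ldots,\cdot]$ and count zero as a product. By symmetry, $a$ is a product if and only if the map $z\mapsto a_z$ has rank at most one. In particular, the products form a closed set.

We first reduce to finite dimension. For any tensor, symmetric or not, conditioning on all arguments but the $j$-th gives
\[
\E e^{ita[Z_1,\ldots,Z_m]}=\E\exp\big(-t^2|a[Z_1,\ldots,Z_{j-1},\cdot\,,Z_{j+1},\ldots,Z_m]|^2/2\big)~.
\]
This does not decrease when an orthogonal projection $\Pi$ is applied to the $j$-th factor. Its integral against $t^{s-1}dt$ over $(0,\infty)$ is a constant times $\E R^{-s}$. We may thus replace $a$ by $\Pi^{\otimes m}a$, which is not a product for a suitable $\Pi$ of finite rank.

Next, if $m\ge3$, some $a_z$ is not a product. Indeed, for linearly independent $u,v$, a combination of $u^{\otimes(m-1)}$ and $v^{\otimes(m-1)}$ with nonzero coefficients is not a product. A linear space consisting of products therefore has dimension at most one, whereas the range of $z\mapsto a_z$ has dimension at least two. Iterating, we find $z_3,\ldots,z_m$ such that the matrix $a[\cdot,\cdot,z_3,\ldots,z_m]$ has rank at least two.

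We now use induction on $m$. Let $s_1\ge s_2$ be the two largest singular values of the matrix $A=a[\cdot,\cdot,Z_3,\ldots,Z_m]$. The variable $R$ has the law of $|AZ_2|$, and $|AZ_2|\ge\max(s_1|N_1|,s_2|N_2|)$ for independent standard normal $N_1,N_2$ that are independent of $A$. For $0<\eta<1/3$, this gives
\[
\E R^{-1-\eta}\le\E\big[(s_1|N_1|)^{-1+\eta}(s_2|N_2|)^{-2\eta}\big]
=C_\eta\,\E\big[s_1^{-1+3\eta}(s_1s_2)^{-2\eta}\big]~.
\]
If $m=2$, then $A$ is deterministic and $s_2>0$, so we are done. If $m\ge3$, choose a unit vector $z$ such that $a_z$ is not a product. Then $s_1\ge|Az|$, and the induction hypothesis for $a_z$ gives $\E s_1^{-s}<\infty$ for some $s>1$. Also, $s_1s_2$ dominates the modulus of every $2\times2$ minor of $A$, and one of these minors is a nonzero polynomial in $Z_3,\ldots,Z_m$. By \eqref{eq:CW} and H\"older's inequality, the right-hand side is finite for small $\eta$.
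\end{proof}

\subsection{Gaussian approximation of the blocks}

\begin{lemma}\label{lem:Delta}
If $h_0$ is canonical and square-integrable, then $\Delta_b\to0$. If, in addition, $h_0$ is not a product and $\E|h|^3<\infty$, then $\Delta_b=O(b^{-1/8})$.
\end{lemma}

\begin{proof}
For every $\eta>0$, the Kolmogorov distance between the conditional law of $W_b$ and $N(0,R^2)$ is at most $\eta^{-2}\E_m(W_b-W)^2+\eta/R$. Since $\|W_b-W\|_2\to0$ and $R_b/R\to1$ in probability, $d_b\to0$ in probability. As $d_b\le1$, the first claim follows.

For the second, the maps $u\mapsto u[S_j]$ and $u\mapsto u[Z_j]$ are bounded from $H\cap L^3(P)$ to $L^3$, uniformly in $b$. For the first map this is the Marcinkiewicz--Zygmund inequality. Applying these bounds to one argument at a time shows that the random functions
\[
u_j=h_0[S_1,\ldots,S_{j-1},\cdot\,,Z_{j+1},\ldots,Z_m]
\]
satisfy $\E\|u_j\|_{L^3(P)}^3\le C_m\E|h_0|^3$. Lindeberg's method, applied conditionally to each block in turn, gives $|\E F(W_b)-\E F(W)|\le C\|F'''\|_\infty b^{-1/2}$ for smooth $F$.

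Since $W$ has a bounded density, smoothing an indicator at scale $\eta=b^{-1/8}$ yields $\kappa_b=O(\eta+\eta^{-3}b^{-1/2})=O(\eta)$. By the conditional Chebyshev inequality, $\PP\{R_b\le\eta\}\le\frac43\PP\{|W_b|\le2\eta\}=O(\eta)$. Finally, the conditional Berry--Esseen theorem gives
\[
\E d_b\le\PP\{R_b\le\eta\}+\eta^{-3}b^{-1/2}\,\E\|u_m\|_{L^3(P)}^3=O(\eta)~.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:proj}
Let $F$ be a square-integrable function of $Z_1,\ldots,Z_l$, and let $F_b$ be functions of the first $l$ blocks with $\|F_b-F\|_2\to0$. Define $\gamma_b,\gamma\in H^{\otimes l}$ by
\[
\langle\gamma_b,a\rangle=\E\big[F_b\cdot a[S_1,\ldots,S_l]\big]~,\qquad
\langle\gamma,a\rangle=\E\big[F\cdot a[Z_1,\ldots,Z_l]\big]~.
\]
Then $\|\gamma_b-\gamma\|_2\to0$.
\end{lemma}

\begin{proof}
We allow complex values. The maps $F_b\mapsto\gamma_b$ and $F\mapsto\gamma$ are linear contractions. By density, it suffices to treat $F=\prod_je^{iu_j[Z_j]}$ and $F_b=\prod_je^{iu_j[S_j]}$, with real $u_j\in H$. Both $\gamma_b$ and $\gamma$ are then tensor products, so we may take $l=1$. With $c=Pe^{iu/\sqrt b}$,
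\[
\gamma_b=c^{\,b-1}\sqrt b\,\big(e^{iu/\sqrt b}-c\big)\longrightarrow ie^{-\|u\|_2^2/2}\,u=\gamma
\]
in $L^2(P)$, by dominated convergence.
\end{proof}

\end{document}
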